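# Classification Fields at Square-Root Cost: Optimal ReLU Predictors for Recursive Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A classification field is an infinite hierarchy of Voronoi cells in $\mathbb R^d$, obtained by iterating a rule that gives each centre $K$ children at a scale that shrinks by a factor $s$ per level. Li et al. proved that rolling out a ReLU network of width $O(\varepsilon^{-\gamma})$ and depth $\widetilde O(\varepsilon^{-3\gamma/2})$ recovers such a field to accuracy $\varepsilon$, where $\gamma=\log K/\log(1/s)$, provided the centres have polynomial aspect ratio. We show that constant width and $O(\varepsilon^{-\gamma/2})$ parameters recover all centres, all cells and the cell metric. The aspect ratio is replaced by a condition number of the cells. In the Euclidean case, this number is polynomial for all separated fields and almost surely for random fields with controlled densities. The same size suffices, with no conditioning assumption, to classify all but an $\varepsilon$ fraction of the domain correctly. We prove a matching lower bound, which persists up to logarithms when only Gromov–Hausdorff closeness is required. Exact rollouts need $\Omega(\varepsilon^{-\gamma})$ parameters in the worst case.

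## 1 Introduction

A dendrogram built from a sample ends at the sample points. Li, Hong, Kratsios, Sáez de Ocáriz Borde and McNicholas [1] proposed a model of hierarchical clustering that does not end. One rule, the classification field generator (CFG), splits every cluster into $K$ parts, and it is reapplied forever at geometrically decreasing scales. Their main theorem generates the resulting field to accuracy $\varepsilon$ with a ReLU network, the classification field predictor (CFP), that is fed its own outputs.

The relevant part of the hierarchy has $N\asymp\varepsilon^{-\gamma}$ vertices, and their predictor memorizes all of them exactly. They also explain why exactness matters: an arbitrarily small error in the centres can change a cell drastically. This leaves a quantitative question.

> *How many parameters does a predictor need in order to reproduce the centres, the cells and the cell metric of a classification field to accuracy $\varepsilon$?*

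For well-conditioned fields, the worst-case answer is $\Theta(\varepsilon^{-\gamma/2})$.

| Result | Rollout | Hypothesis | Width | Parameters |
|---|---|---|---|---|
| [1, Thm. 4.1, Prop. C.6] | exact | polynomial aspect ratio | $O(\varepsilon^{-\gamma})$ | $\widetilde O(\varepsilon^{-7\gamma/2})$ |
| Classical interpolation [2] | exact | none | $O(1)$ | $O(\varepsilon^{-\gamma})$ |
| Theorem 4.1 | cells within $\varepsilon$ | polynomial condition number | $O(1)$ | $O(\varepsilon^{-\gamma/2})$ |
| Theorem 4.2 | misclassified volume $\le\varepsilon$ | Euclidean norm | $O(1)$ | $O(\varepsilon^{-\gamma/2})$ |

A better memorization theorem cannot give this answer. We show that exact rollouts need $\Omega(N)$ parameters, and that a predictor used as a look-up table at prescribed centres needs $\Omega(\sqrt{N\log N})$. Our predictor uses the recursion. It writes an address and a list of future instructions into the low-order digits of each centre it creates, and reads them back one level later.

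We make three contributions. First, we construct this predictor and bound its size independently of the aspect ratio. Second, we show how to move the centres of any admissible Euclidean field so that rounding cannot empty a cell, and we give four sufficient conditions for good conditioning. Third, we prove lower bounds for exact, cellwise and Gromov–Hausdorff recovery that hold for every architecture and arbitrary real weights.

## 2 Related Work

**Hierarchical clustering.** Objective-based methods [3] organize a finite sample, and cluster trees [4] describe the level sets of a density. Classification fields, their cell metric and their truncation bound are due to [1], which is the closest earlier work. That paper proves no lower bound on network size.

**Memorization.** Exact interpolation of $N$ points takes $O(N)$ parameters at constant width [2, Prop. 3.6]. This is optimal for real labels by a dimension count [5], and for very irregular inputs [6]. Using bit extraction [7], Vardi, Yehudai and Shamir [8] obtain $O(\sqrt{N\log N})$ parameters when the inverse separation and the number of labels are polynomial in $N$. Yang and Yang [9] extend this to a width–depth trade-off. We borrow from [8] the idea of storing one block of data per weight. These results concern a single evaluation at given inputs, and they do not control Voronoi cells.

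**Looped networks.** Stacks encoded in real numbers go back to Siegelmann and Sontag [10]. It is known that iteration increases capacity [11, 12], and sharp trade-offs for function approximation by looped networks appear in [13, 14]. There the whole input is available at the start. In a rollout, the address arrives one letter per step, an answer is due at every step, and the only memory is the centre itself. Proposition C.2 gives a schedule that meets these constraints.

**Geometric stability and counting.** Reem [15] proves Hausdorff stability for a single Voronoi diagram. Nested diagrams are more delicate, since their cells can be arbitrarily thin and need not contain their centres. Our lower bounds use the counting method of Goldberg and Jerrum [16] and local distance sets as in [17].

## 3 Infinite Depth Hierarchies and Their Rollouts

We recall the model of [1], and then define the accuracy of a rollout and the condition number.

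### 3.1 Generators and Predictors

Fix $1\le p<\infty$, $d\ge1$, $K\ge2$ and $0<s<1$. A CFG is a map $r:\mathbb R^d\to(\mathbb R^d)^K$, not necessarily continuous, that satisfies on the unit ball
$$0<\lambda_{\min}\le\|r_k(x)\|_2\le\lambda\le1,\qquad \|r_k(x)-r_j(x)\|_2\ge\sigma>0\quad(j\ne k).$$
Here $\lambda$ and $\sigma$ are the constants $\lambda_{\max}$ and $s_{\rm sep}$ of [1]. Addresses are words over $\{1,\dots,K\}$. Starting from $x_\varnothing=x_0$ and $C_\varnothing=\mathbb B_p(x_0,\lambda)$, set
$$x_{\alpha k}=x_\alpha+s^{|\alpha|+1}r_k(x_\alpha),\qquad C_{\alpha k}=\{z\in C_\alpha:\ \|z-x_{\alpha k}\|_p\le\|z-x_{\alpha j}\|_p\ \ \forall j\}.\tag{1}$$
The triple $(r,x_0,s)$ is *admissible* if the CFG bounds hold at every centre and every cell is non-empty.

A CFP is a ReLU multilayer perceptron $\hat r:\mathbb R^d\to(\mathbb R^d)^K$. We write $\operatorname{par}(\hat r)$ for its number of non-zero weights and biases. Its *rollout* $(\hat x_\alpha,\hat C_\alpha)$ is given by (1) with $\hat r$ in place of $r$, from the same root and root cell.

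### 3.2 The Graphical Model

The edge from $\alpha$ to $\alpha k$ has weight $\lambda s^{|\alpha|}d_H(C_\alpha,C_{\alpha k})$, where $d_H$ is the $\ell^p$ Hausdorff distance. Vertices with the same centre and the same cell are identified, and parallel edges keep their own weights. The completion of the shortest-path pseudometric is $X_{\rm cell}$, and $Y_L\subset X_{\rm cell}$ consists of the vertices of level at most $L$. Put
$$L=L_\varepsilon=\max\Big\{2,\Big\lceil\frac{\log(2\lambda^2/((1-s)\varepsilon))}{\log(1/s)}\Big\rceil\Big\}.$$
An edge leaving level $l$ weighs at most $2\lambda^2s^l$. Hence $Y_L$ is $\varepsilon$-dense in $X_{\rm cell}$ [1, Prop. C.1]. Throughout, $0<\varepsilon\le1/2$, so that $K^L\asymp\varepsilon^{-\gamma}$ and $L\asymp\log(1/\varepsilon)$.

If the predicted cells are non-empty up to level $L$, the same construction on these levels gives a finite space $\widehat Y_L$.

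**Definition 3.1 (Faithful rollout).** A rollout is *$\varepsilon$-faithful* if, for all $|\alpha|\le L$, the cell $\hat C_\alpha$ is non-empty and
$$\|\hat x_\alpha-x_\alpha\|_p\le\varepsilon,\qquad d_H(\hat C_\alpha,C_\alpha)\le\varepsilon.$$
It is *exact* if $\hat x_\alpha=x_\alpha$ for all $|\alpha|\le L$.

We call a field *tree-like* if two addresses are identified only when one is a prefix of the other. This holds if the centres are distinct, or if $p=2$ and all cells have interior points. We need it only to compare metric spaces. Otherwise, identifications below level $L$ can create shortcuts in $Y_L$ that even an exact rollout does not record.

### 3.3 Conditioning

For $\tau\in\mathbb R$, let $C_\alpha^\tau$ be the set of $z\in C_\varnothing$ such that
$$\|z-x_{\beta k}\|_p\le\|z-x_{\beta j}\|_p+\tau\quad\text{for every prefix }\beta k\text{ of }\alpha\text{ and every }j\ne k.$$

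**Definition 3.2 (Condition number).** Let $\kappa_\varepsilon\in[1,\infty]$ be the infimum of all $\kappa\ge1$ such that, with $\tau=1/\kappa$ and for all $|\alpha|\le L$:

1. every point of $C_\alpha^{\tau}$ is within $\varepsilon$ of $C_\alpha$;
2. if $p\neq2$, every point of $C_\alpha$ is within $\varepsilon$ of $C_\alpha^{-\tau}$.

For $p=2$, compactness gives $\kappa_\varepsilon<\infty$ for every admissible triple, even when some cells are single points.

## 4 Theoretical Guarantees

In the two upper bounds, implied constants depend only on $d,K,s,\lambda,\sigma$.

**Theorem 4.1 (Square-Root Realization of Classification Fields).** *Let $(r,x_0,s)$ be admissible and $0<\varepsilon\le1/2$. There is a CFP $\hat r$ of width $O(1)$ whose rollout is $\varepsilon$-faithful and for which*
$$\operatorname{depth}(\hat r),\ \operatorname{par}(\hat r)=O\Big(\min\Big\{\varepsilon^{-\gamma},\ \varepsilon^{-\gamma/2}\Big[1+\frac{\log\kappa_\varepsilon}{\log(1/\varepsilon)}\Big]\Big\}\Big).$$
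*The first bound in the minimum is attained by an exact rollout. If the field is tree-like, then also*
$$d_{GH}(\widehat Y_L,X_{\rm cell})\le\frac{3\varepsilon}{1-s}.$$
*In particular, $O(\varepsilon^{-\gamma/2})$ parameters suffice whenever $\kappa_\varepsilon\le\varepsilon^{-O(1)}$.*

The first bound is classical interpolation, and the second is the new one. For Euclidean fields, conditioning is needed only to stop a predicted cell from extending far beyond the true one.

**Theorem 4.2 (Unconditional Euclidean Guarantee).** *Let $p=2$, let $(r,x_0,s)$ be admissible, and let $0<\varepsilon\le1/2$. There is a CFP of width $O(1)$ with $O(\varepsilon^{-\gamma/2})$ layers and parameters such that, for all $|\alpha|\le L$:*

1. *$\|\hat x_\alpha-x_\alpha\|_2\le\varepsilon$;*
2. *$\hat C_\alpha$ is non-empty, and every point of $C_\alpha$ is within $\varepsilon$ of it;*
3. *$\hat C_\alpha$ and $C_\alpha$ agree outside one set, independent of $\alpha$, of volume at most $\varepsilon\operatorname{vol}(C_\varnothing)$.*

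Both theorems are proved in Appendix C. The next result, proved in Appendix B, identifies well-conditioned fields.

**Proposition 4.3 (Polynomial conditioning).** *Let $p=2$ and let the triple be admissible. Then $\kappa_\varepsilon\le\varepsilon^{-O(1)}$ in each of the following cases.*

* *(a) Separation: $2\lambda s/(1-s)\le\sigma$. Here the bound is uniform in $r$, and the field is tree-like.*
* *(b) Thickness: every cell of level $l\ge1$ contains a ball of radius $e^{-O(l)}$.*
* *(c) Angles: for $|\alpha|=l\geq1$, every linearly independent family of unit normals to the bisectors defining $C_\alpha$ has least singular value at least $e^{-O(l)}$.*
* *(d) Randomness: given the earlier levels, each tuple $r(x_\alpha)$ has a conditional density at most $e^{O(|\alpha|+1)}$. Here the conclusion holds almost surely.*

Case (a) contains the separated regime of [1, Cor. C.7] and drops its Lipschitz hypothesis. Cases (b)–(d) place no restriction on $s$. Case (c) allows arbitrarily thin cells. It always holds when $d=1$, or when the normals come from a finite set.

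**Theorem 4.4 (Optimality).** *Let $p=2$, $d\ge2$, $0<s\le1/(4K+1)$ and $a\ge1$. Let $\mathfrak F$ be the class of admissible triples with $x_0=0$, $\lambda=1$ and $\lambda_{\min}=\sigma=1/(2K)$. There is $c>0$ such that, for all sufficiently small $\varepsilon$, each of the following holds for some triple in $\mathfrak F$.*

1. *Every CFP with an exact rollout has $\operatorname{par}(\hat r)\ge c\,\varepsilon^{-\gamma}$.*
2. *Every CFP with an $\varepsilon$-faithful rollout has $\operatorname{par}(\hat r)\ge c\,\varepsilon^{-\gamma/2}$.*
3. *Every CFP with $d_{GH}(\widehat Y_L,X_{\rm cell})\le a\varepsilon$ has*
$$\operatorname{par}(\hat r)\ge c\,\varepsilon^{-\gamma/2}\big(\log(1/\varepsilon)\big)^{-1/(2-2\gamma)}.$$

The proof is in Appendix D. Every triple in $\mathfrak F$ satisfies Proposition 4.3(a). The worst-case size over $\mathfrak F$ is therefore $\Theta(\varepsilon^{-\gamma})$ for exact rollouts and $\Theta(\varepsilon^{-\gamma/2})$ for faithful ones. Part 3 shows that the exponent $\gamma/2$ remains optimal even if addresses, centres and cells are all forgotten.

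## 5 Conclusion

Allowing an error of $\varepsilon$ in the cells reduces the optimal size of a predictor from $\varepsilon^{-\gamma}$ to $\varepsilon^{-\gamma/2}$ for well-conditioned fields. We do not know whether faithful rollouts of this size exist for every ill-conditioned field. Our lower bounds cover Euclidean fields with $d\ge2$ and small $s$, and a logarithmic gap remains for Gromov–Hausdorff recovery. As in [1, Thm. 4.1], the guarantees concern representation in exact arithmetic. The weights have long expansions, and we make no claim about training.

## References

[1] Y. Li, R. Hong, A. Kratsios, H. Sáez de Ocáriz Borde, P. D. McNicholas. Classification fields: arbitrarily fine recursive hierarchical clustering from few examples. arXiv:2605.07119, 2026.

[2] R. DeVore, B. Hanin, G. Petrova. Neural network approximation. *Acta Numerica*, 2021.

[3] S. Dasgupta. A cost function for similarity-based hierarchical clustering. *STOC*, 2016.

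[4] J. A. Hartigan. Consistency of single linkage for high-density clusters. *JASA*, 1981.

[5] Y. Yang, Z. Li, Y. Wang. Approximation in shift-invariant spaces with deep ReLU neural networks. arXiv:2005.11949.

[6] J. W. Siegel. Sharp lower bounds on interpolation by deep ReLU neural networks at irregularly spaced data. arXiv:2302.00834.

[7] P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.

[8] G. Vardi, G. Yehudai, O. Shamir. On the optimal memorization power of ReLU neural networks. *ICLR*, 2022.

[9] X. Yang, Y. Yang. Memorization capacity of deep ReLU neural networks characterized by width and depth. arXiv:2603.09589, 2026.

[10] H. Siegelmann, E. Sontag. On the computational power of neural nets. *J. Comput. Syst. Sci.*, 1995.

[11] P. Koiran, E. Sontag. Vapnik–Chervonenkis dimension of recurrent neural networks. *Discrete Appl. Math.*, 1998.

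[12] S. Zhang, J. Lu, H. Zhao. On enhancing expressive power via compositions of single fixed-size ReLU network. *ICML*, 2023.

[13] How much can loops replace parameters? Sharp parameter-computation frontiers for looped neural networks. arXiv:2612.29078, 2026.

[14] L. Huang, L. Pang, C. Ye. Optimal all-time approximation and width separation in fixed ReLU recurrences. arXiv:2612.30035, 2026.

[15] D. Reem. The geometric stability of Voronoi diagrams with respect to small changes of the sites. arXiv:1103.4125.

[16] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[17] F. Mémoli. Some properties of Gromov–Hausdorff distances. *Discrete Comput. Geom.*, 2012.

[18] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, I–III. *J. Symbolic Comput.*, 1992.

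[19] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.

[20] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.

## A Preliminaries

### A.1 Notation

Unmarked norms are Euclidean, and $\mathbf e_i$ is the $i$th basis vector. We write $\alpha|_i$ for the prefix of length $i$. A word *extends* each of its prefixes, including itself. The distance $d_{GH}$ is half the infimal distortion of a correspondence.

Put $\rho=\lambda/(1-s)$, so that $\sigma\le2\lambda\le2\rho$. If $\beta$ extends $\alpha$, then
$$\|x_\beta-x_\alpha\|\le\rho\,(s^{|\alpha|+1}-s^{|\beta|+1}).\tag{2}$$
For $p=2$, all centres and cells thus lie in $\mathbb B_2(x_0,\rho)$. Let $z$ be in this ball, let $x,x'$ be distinct siblings of level at most $L$, and let $\tau\geq 0$. If $\|z-x\|\le\|z-x'\|+\tau$, then $\|z-x\|^2-\|z-x'\|^2\le4\rho\tau$. Consequently
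$$\operatorname{dist}\big(z,\{w:\|w-x\|\le\|w-x'\|\}\big)\le\frac{2\rho\tau}{\sigma s^L}.\tag{3}$$

### A.2 Register Programs

A *register program* acts on real registers $z_1,\dots,z_n$, which initially hold the input followed by zeros. It is a fixed list of instructions
$$\text{if }u(z)\ge0\text{ then }z_i\leftarrow z_i+v(z),$$
where $u$ and $v$ are affine with arbitrary real coefficients. The following simulation is standard; compare [10, 14].

**Lemma A.1 (Simulation).** *On any finite set of inputs, a program with $n$ registers and $m\geq1$ instructions is computed exactly by a ReLU network of width $n+2$ and depth $O(m)$.*

*Proof.* Only finitely many register contents occur. Choose $M$ bounding every $|z_i|$ and $|v(z)|$ that occurs. Choose $\Lambda>0$ so that $-\Lambda u(z)\ge M$ whenever a negative value $u(z)$ occurs. Carry each register as $\operatorname{ReLU}(z_i+M)$.

For each instruction, one layer computes $g=\operatorname{ReLU}(-\Lambda u)$. The next computes $\operatorname{ReLU}(v-g)$ and $\operatorname{ReLU}(-v-g)$. Their difference is $v$ if $u\ge0$ and is $0$ otherwise. The following affine map adds this difference to $z_i$. ∎

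With spare registers as flags, an equality test between integers costs $O(1)$ instructions. The integer and fractional parts of $t\in[0,2^b)$ cost $O(b)$ instructions: for $i=b-1,\dots,0$, move $2^i$ from $t$ to a counter if $t\ge2^i$.

### A.3 Real Algebraic Geometry

We use two published facts.

**Quantifier elimination [18].** Consider a first-order formula over $\mathbb R$ with $O(1)$ bound variables, $k\ge1$ free variables and $m\ge2$ polynomials of degree at most two. It is equivalent to a Boolean combination of sign conditions on $m^{O(k)}$ polynomials of degree $m^{O(1)}$.

**Sign counting [19, 16].** A family of $m\geq1$ real polynomials of degree at most $D\geq 1$ in $P$ variables takes at most $(8eDm)^P$ sign vectors in $\{-,0,+\}^m$.

## B Additional Results: Conditioning

*Proof of Proposition 4.3.* Let $|\alpha|\le L$. Write $C_\alpha=C_\varnothing\cap\Pi$, where $\Pi$ is the intersection of the defining half-spaces. By (3), a point $z\in C_\alpha^\tau$ is within $\tau'=2\rho\tau/(\sigma s^L)$ of each of them. It suffices to show that $\operatorname{dist}(z,C_\alpha)\le\varepsilon$ for some $\tau=e^{-O(L)}$.

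*(b)* Suppose $\mathbb B_2(w,\varrho)\subset C_\alpha$ and $\tau'\le\varrho$. The point $z+(\tau'/\varrho)(w-z)$ lies in every defining half-space and in $C_\varnothing$. Its distance from $z$ is at most $2\lambda\tau'/\varrho$, which proves the claim.

*(a)* Let $|\beta|=n$. By (2), for each $l\le n$,
$$\mathbb B_2(x_\beta,\rho s^{n+1})\subset\mathbb B_2(x_{\beta|_l},\rho s^{l+1}).$$
By hypothesis, $\rho s^{l+1}\le\sigma s^l/2$. The larger ball therefore lies in the Voronoi region of $x_{\beta|_l}$ among its siblings if $l\ge1$, and in $C_\varnothing$ if $l=0$. Hence
$$\mathbb B_2(x_\beta,\rho s^{|\beta|+1})\subset C_\beta,\tag{4}$$
and (b) applies. Cells on different branches have disjoint interiors, so the field is tree-like.

*(c)* We first argue as for Hoffman's bound [20]. Let $z'$ be the point of $\Pi$ nearest to $z$. By Carathéodory's theorem for cones, $z-z'=\sum_i\mu_i\mathbf n_i$, where $\mu_i\ge0$ and the $\mathbf n_i$ are linearly independent outer unit normals of constraints active at $z'$. If $\varsigma$ is their least singular value, then
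$$\|z-z'\|^2=\sum_i\mu_i\langle\mathbf n_i,z-z'\rangle\le\tau'\|\mu\|_1\le\tau'\sqrt d\,\|z-z'\|/\varsigma.$$
Thus $\|z-z'\|\le A:=\sqrt d\,\tau'/\varsigma$.

It remains to return to $C_\varnothing$. Translate so that $x_0=0$, and suppose $E:=\|z'\|^2-\lambda^2>0$. Note that $E\le2\lambda A+A^2$. Let $w$ be the point of $\Pi$ nearest to $0$. Since $C_\alpha\neq\varnothing$, we have $\|w\|\le\lambda$. The number $G=\|z'\|^2-\|w\|^2$ therefore satisfies $G\ge E$, and the projection inequality gives $G\ge\|z'-w\|^2$. By convexity, $z'+(E/G)(w-z')$ lies in $\Pi\cap C_\varnothing$. Its distance from $z'$ is at most $E/\sqrt G\le\sqrt E$. Hence
$$\operatorname{dist}(z,C_\alpha)\le A+\sqrt{2\lambda A+A^2},$$
which proves the claim.

*(d)* Fix $\alpha$ of length $l$ and at most $d$ of its normals $r_k(x_\beta)-r_j(x_\beta)$, where $\beta k$ is a prefix of $\alpha$. Order them by level. The residual $r_j(x_\beta)$ occurs in no preceding normal. Conditioning on the earlier levels and integrating in this residual shows that the normal lies within $u$ of the span of its predecessors with probability at most $e^{O(l)}u$.

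There are $e^{O(l)}$ such events for words of length $l$. Take $u=e^{-Cl}$ with $C$ large. By Borel–Cantelli, almost surely none occurs for large $l$. The normalized vectors then span a parallelepiped of volume at least $(u/2)^d$, and their singular values are at most $\sqrt d$. So (c) holds. ∎

## C Proofs of Theorems 4.1 and 4.2

We first move the centres to positions at which rounding is harmless. We then build a small network whose rollout follows any prescribed tree of points.

### C.1 Comparison of True and Perturbed Cells

Shrinking a Voronoi cell toward its centre creates a margin. The next lemma does this at all levels simultaneously. Each contraction also moves the whole subtree, which preserves the later Voronoi diagrams up to similarity.

**Lemma C.1 (Protecting the cells).** *Let $p=2$, let the triple be admissible, and let $0<\delta\le1$. There are points $y_\alpha\in\mathbb B_2(x_0,\rho)$ with $y_\varnothing=x_0$, and a number $0<\eta\le1$ with $\log(1/\eta)=O(L+\log(1/\delta))$, with the following property. If $\|\hat x_\alpha-y_\alpha\|\le\eta$ for all $|\alpha|\le L$, then for all these $\alpha$ we have $\|\hat x_\alpha-x_\alpha\|\le\delta$, and every point of $C_\alpha$ is within $\delta$ of $\hat C_\alpha$.*

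*Proof.* Put
$$\vartheta=\frac{\sigma}{8\rho}\le\frac14,\qquad t_0=\min\Big\{\frac14,\frac{\delta}{4\rho}\Big\},\qquad t_l=t_0\vartheta^l.$$
Then $\sum_{i>l}t_i\le t_l\sigma/(6\rho)$ and $\sum_{i\ge0}t_i\le4t_0/3$. For $|\alpha|=n$, define
$$h_\beta(z)=(1-t_{|\beta|})z+t_{|\beta|}x_\beta,\qquad\Phi_\alpha=h_{\alpha|_0}\circ\dots\circ h_{\alpha|_n},\qquad y_\alpha=\Phi_\alpha(x_\alpha).$$
Each $\Phi_\alpha$ is a similarity of ratio at least $1/2$. It maps $\mathbb B_2(x_0,\rho)$ into itself and moves its points by at most $3\rho t_0$. Since $h_{\beta j}$ fixes $x_{\beta j}$, we have $y_{\beta j}=\Phi_\beta(x_{\beta j})$ for every $j$.

Fix $z\in C_\alpha$ and put $z'=\Phi_\alpha(z)$. We will show that $z'\in\hat C_\alpha$. For the root cell,
$$\|z'-x_0\|\le(1-t_0)\Big(\lambda+\rho\sum_{i\ge1}t_i\Big)\le(1-t_0)(1+t_0)\lambda\le\lambda.$$

Next let $\beta k=\alpha|_l$ and $j\ne k$. Put $D=\|x_{\beta k}-x_{\beta j}\|\ge\sigma s^l$. The function
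$$F(w)=\|w-x_{\beta j}\|^2-\|w-x_{\beta k}\|^2$$
is affine and $2D$-Lipschitz, with $F(z)\ge0$ and $F(x_{\beta k})=D^2$. For $i>l$, (2) gives
$$F(x_{\alpha|_i})\ge-2D\rho s^{l+1}\ge-(2\rho/\sigma)D^2.$$
The point $w=h_{\alpha|_l}\circ\dots\circ h_{\alpha|_n}(z)$ is a convex combination of $z$, of $x_{\beta k}$ with weight $t_l$, and of the later centres $x_{\alpha|_i}$ with weights at most $t_i$. Therefore
$$F(w)\ge D^2\Big(t_l-\frac{2\rho}{\sigma}\sum_{i>l}t_i\Big)\ge\frac{t_lD^2}{2}.$$
Apply the similarity $\Phi_\beta$, which sends $w$ to $z'$. Dividing the difference of squared distances by the sum of the distances, which is at most $4\rho$, gives
$$\|z'-y_{\beta j}\|-\|z'-y_{\beta k}\|\ge\frac{t_lD^2}{32\rho}\ge2\eta,\qquad\eta:=\frac{t_0\sigma^2(\vartheta s^2)^L}{64\rho}.$$
Moving the centres by at most $\eta$ preserves the comparison. Thus $z'\in\hat C_\alpha$, and $\|z'-z\|\le\delta$. Finally, $\eta\le\rho t_0$, so $\|\hat x_\alpha-x_\alpha\|\le4\rho t_0\le\delta$. ∎

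### C.2 Memorization Along a Rollout

**Proposition C.2 (Self-addressing predictor).** *Let $(y_\alpha)_{|\alpha|\le L}$ be any points with $y_\varnothing=x_0$ and $\|y_\alpha-x_0\|_\infty\le\rho$. Let $0<\eta\le1$ and $b=L+\log(1/\eta)$. For every integer $1\le H\le L$, there is a CFP of width $O(dK)$ and depth*
$$O\big(K^{L-H}+b\,K^H/H\big)$$
*whose rollout has pairwise distinct centres up to level $L$ and satisfies $\|\hat x_\alpha-y_\alpha\|_p\le\eta$ there.*

Each subtree rooted at level $L-H$ is stored in a single weight. Reading that weight in one evaluation would take depth of order $bK^H$. We spread the reading over the remaining $H$ levels.

*Proof.* **Step 1: Addresses and records.** Number the words by
$$\nu(\alpha)=\sum_{i=1}^{|\alpha|}\alpha_iK^{i-1},\qquad\text{so that}\qquad\nu(\alpha\beta)=\nu(\alpha)+K^{|\alpha|}\nu(\beta).$$
This maps the words of length less than $l$ bijectively onto $\{0,\dots,n_l-1\}$, where $n_l=(K^l-1)/(K-1)$. The extensions of $\alpha$ form the arithmetic progression with first term $\nu(\alpha)$ and step $K^{|\alpha|}$.

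Put $A=n_{L+1}$, $\Delta=\eta/d$ and $G=\lceil\rho/\Delta\rceil$. Let $q_\alpha=\lfloor(y_\alpha-x_0)/\Delta\rfloor$ coordinatewise. Let $B$ be the least power of two exceeding $\max\{A,2G\}$, and put $Q=B^{dK+1}$. Then $\log Q=O(b)$.

For $|\alpha|<L$, the *record* $\operatorname{rec}(\alpha)\in\{1,\dots,Q-1\}$ has as its base-$B$ digits the tag $\nu(\alpha)+1$, followed by the $dK$ integers $q_{\alpha k,i}+G$. A list of words $I=(\beta_1,\beta_2,\dots)$ is coded by
$$[I]=\sum_i\operatorname{rec}(\beta_i)\,Q^{-i}\in[0,1).$$
To pop the first record, take the integer and fractional parts of $Q[I]$. This costs $O(b)$ instructions, whatever the length of the list, and an empty list returns $0$. Pushing a record is an affine operation.

**Step 2: The schedule.** Put $\ell=L-H$ and $\mu=\lceil K^H/H\rceil$. For $|\alpha|<L$, we define an incoming list $I_\alpha$ and an outgoing list $O_\alpha$.

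* If $|\alpha|<\ell$, then $I_\alpha=(\alpha)$.
* If $|\alpha|=\ell$, then $I_\alpha$ lists all extensions of $\alpha$ of length less than $L$, in increasing order of $\nu$.
* If $|\alpha|>\ell$, then $I_\alpha$ is the outgoing list of the parent of $\alpha$.

To obtain $O_\alpha$, inspect the first $2\mu$ entries of $I_\alpha$ and delete those that do not extend $\alpha$. For $|\alpha|\ge\ell$, both lists are increasing and contain all extensions of $\alpha$ of length less than $L$.

We claim that $\alpha$ is always among the inspected entries. This is clear for $|\alpha|\le\ell$. Fix $\omega$ of length $\ell$, and call $\nu(\beta)$ the *index* of $\omega\beta$. For $\alpha$ extending $\omega$ with $|\alpha|=\ell+j<L$, we prove by induction on $j$ that
$$\text{every entry of }O_\alpha\text{ of index less than }(j+1)\mu\text{ extends }\alpha.\tag{5}$$
For $j=0$, every entry extends $\alpha$. Let $j\ge1$. By induction, the entries of $I_\alpha$ of index less than $j\mu$ lie in a progression of step $K^{j-1}$. Since $j\le K^{j-1}$, there are at most $\lceil j\mu/K^{j-1}\rceil\le\mu$ of them. So at most $2\mu$ entries have index less than $(j+1)\mu$. All of these are inspected, which proves (5).

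The sequence $K^i/i$ is nondecreasing and $j+1\le H$. Hence the index of $\alpha$ is less than $K^{j+1}\le(j+1)\mu$. This proves the claim.

**Step 3: The centres.** Define $\hat x_\varnothing=x_0$ and
$$\hat x_{\alpha k}=x_0+\Delta\Big(q_{\alpha k}+\frac{\nu(\alpha k)+[O_\alpha]}{A}\,\mathbf e_1\Big).\tag{6}$$
The fraction in (6) lies in $[0,1)$. Each coordinate of $\hat x_\alpha-y_\alpha$ is thus at most $\Delta$ in absolute value, and $\|\hat x_\alpha-y_\alpha\|_p\le\eta$. Each centre determines its address, so the centres are distinct. The root has the same form as (6), with $q=0$, $\nu=0$ and an empty list.

**Step 4: The program.** On input $\hat x_\alpha$ with $|\alpha|<L$, do the following.

1. Take the fractional part of $(\hat x_{\alpha,1}-x_{0,1})/\Delta+G$, multiply it by $A$, and split the result into its integer part $\nu=\nu(\alpha)$ and its fractional part $\theta$. This costs $O(b)$.

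2. Set $g=1$. For $l=1,\dots,L-1$, multiply $g$ by $K$ if $\nu\ge n_l$. Now $g=K^{|\alpha|}$. This costs $O(L)$.

3. For each word $\omega$ with $|\omega|\le\ell$, overwrite $\theta$ by the constant $[I_\omega]$ if $\nu=\nu(\omega)$. Now $\theta=[I_\alpha]$ in all cases. This costs $O(K^\ell)$.

4. Set a counter $c=\nu$ and repeat the following $2\mu$ times. Pop a record from $\theta$ and extract its tag. If the tag is $\nu+1$, save a copy of the record. If the tag is $c+1$, push the record onto an auxiliary stack and add $g$ to $c$.

   The extensions of $\alpha$ appear in order and without gaps, so exactly these records are pushed. Next pop the auxiliary stack $2\mu$ times, and push each non-zero record back onto $\theta$. Now $\theta=[O_\alpha]$, and by Step 2 the saved record is $\operatorname{rec}(\alpha)$. This costs $O(\mu b)$.

5. Split the saved record into its digits. Using $\nu(\alpha k)=\nu+kg$ and (6), form the $K$ vectors $\hat x_{\alpha k}-\hat x_\alpha$. They are affine functions of the registers. This costs $O(b)$.

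6. Multiply these vectors by $s^{-1}$, and again by $s^{-1}$ for each $l\in\{1,\dots,L-1\}$ with $\nu\ge n_l$. This costs $O(L)$.

The output is $\big(s^{-|\alpha|-1}(\hat x_{\alpha k}-\hat x_\alpha)\big)_{k\le K}$. The program uses $O(dK)$ registers and $O(K^\ell+\mu b)$ instructions. Apply Lemma A.1 to the finitely many inputs $\hat x_\alpha$. By induction on the level, the rollout of the resulting network is (6). ∎

Taking $H=\lceil L/2\rceil$ and using $b\ge L$, the depth and the parameter count are both
$$O\big(K^{L/2}\,b/L\big)=O\big(\varepsilon^{-\gamma/2}\,b/L\big).\tag{7}$$

### C.3 Completing the Proofs

*Proof of Theorem 4.1.* For the exact bound, choose a linear functional that is injective on the distinct centres of level less than $L$, and sort these centres by its value. For each centre $x$ in increasing order, overwrite the output by $r(x)$ if the functional is at least as large at the input as at $x$. This program has $O(K^L)$ instructions and agrees with $r$ at all these centres. Lemma A.1 gives an exact rollout.

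For the second bound, assume $\kappa_\varepsilon<\infty$. Put $\tau=1/(2\kappa_\varepsilon)$ and $\delta=\min\{\varepsilon,\tau/2\}$. The conditions of Definition 3.2 hold for this $\tau$ by monotonicity. Apply Proposition C.2 with the points and tolerance of Lemma C.1 if $p=2$, and with $y_\alpha=x_\alpha$ and $\eta=\delta$ otherwise. In both cases $b=O(L+\log\kappa_\varepsilon)$, so (7) gives the stated size.

Every centre has moved by at most $\delta\le\tau/2$. The triangle inequality gives
$$C_\alpha^{-\tau}\subset\hat C_\alpha\subset C_\alpha^{\tau}.$$
Hence every point of $\hat C_\alpha$ is within $\varepsilon$ of $C_\alpha$. The reverse statement, and with it $\hat C_\alpha\ne\varnothing$, follows from Lemma C.1 if $p=2$ and from Definition 3.2 otherwise. So the rollout is faithful.

Suppose now that the field is tree-like. If two addresses on one branch are identified, all cells between them coincide, and the edges between them have weight zero. Thus distances in $Y_L$ are path lengths in the address tree. The same holds in $\widehat Y_L$, because the rollout is either exact or has distinct centres.

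The true and predicted weights of an edge leaving level $l$ differ by at most $2\lambda s^l\varepsilon$. A path contains at most two edges from each level. Matching equal addresses therefore has distortion at most $4\lambda\varepsilon/(1-s)$. Since $Y_L$ is $\varepsilon$-dense in $X_{\rm cell}$,
$$d_{GH}(\widehat Y_L,X_{\rm cell})\le\frac{2\lambda\varepsilon}{1-s}+\varepsilon\le\frac{3\varepsilon}{1-s}.\qquad∎$$

*Proof of Theorem 4.2.* Apply Lemma C.1 and Proposition C.2 with $\delta=\varepsilon e^{-CL}$, for a constant $C$ to be chosen. Then $b=O(L)$, so (7) gives the size bound. Lemma C.1 gives parts 1 and 2.

If $z$ lies in exactly one of $C_\alpha$ and $\hat C_\alpha$, some comparison between siblings has changed at $z$. Its distances to the two true siblings then differ by at most $2\delta$. By (3), $z$ is within $4\rho\delta/(\sigma s^L)$ of their bisector. There are $O(K^L)$ bisectors, so these slabs occupy a fraction $e^{O(L)}\delta$ of $C_\varnothing$. This is at most $\varepsilon$ for large $C$. ∎

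## D Proof of Theorem 4.4

Throughout, the parameters are those of Theorem 4.4. In particular $s/(1-s)\le1/(4K)$, $Ks<1$ and $\gamma<1$. Constants may depend on $d,K,s,a$.

### D.1 A Random Family of Fields

The construction first cuts the ball into long thin slabs. A slightly tilted cut across such a slab can end anywhere within a macroscopic range, so it carries many bits.

Fix a large integer $n$ and an integer $l\ge n+2$. A *hub* is a word of length $n$ ending in $1$. A *slot* is a word of length $l$ that extends a hub and ends in $(K,1)$. There are $S=K^{l-3}$ slots in total, and $M=K^{l-n-2}$ below each hub.

Give the slots independent variables $T_\alpha$, uniform on $[1,2]$. With $u_k=k/(2K)$, prescribe the residuals
$$r_k(x_\alpha)=\begin{cases}u_k\mathbf e_2&\text{if }|\alpha|=n-1,\\ u_k\big(\mathbf e_1+s^lT_\alpha^{-1}\mathbf e_2\big)&\text{if }\alpha\text{ is a slot},\\ u_k\mathbf e_1&\text{otherwise.}\end{cases}$$
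These satisfy the bounds defining $\mathfrak F$. The proof of (4) uses only those bounds, so each centre is interior to its cell. Centres on different branches are therefore distinct. A proper descendant of $x_\alpha$ is at distance at least $s^{|\alpha|+1}\big(\tfrac1{2K}-\tfrac{s}{1-s}\big)>0$ from it.

Thus the prescription defines a function of the centre. Extending it by $u_k\mathbf e_1$ elsewhere gives a triple in $\mathfrak F$ with no identified vertices. Centres and cells of level at most $l$ do not depend on $T$, and all centres have norm at most $1/8$.

**Lemma D.1 (Hubs and slots).**

1. *In the cell metric, every descendant of a hub is within $s^{n-1}/4$ of it. Every vertex outside its subtree is at distance at least $3s^{n-1}/4$ from it.*
2. *For a slot $\alpha$, the number $W_\alpha=d_H(C_\alpha,C_{\alpha K})$ depends only on $T_\alpha$. For every interval $J$, we have $\Pr[W_\alpha\in J]=O(|J|+s^l)$.*

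*Proof.* (1) Descendants are within $\sum_{i\ge n}2s^i\le s^{n-1}/4$. Let $x$ be the centre of the hub's parent. The parent's cell is a slab in the coordinate $z_1$, intersected with the unit ball, and it contains $x+0.9\,\mathbf e_2$. The hub's cell lies in $\{z_2\le s^n\}$. The Hausdorff distance between the two cells is therefore at least $3/4$, and the edge above the hub weighs at least $3s^{n-1}/4$.

(2) Write $x_\alpha=(x_1,x_2,0,\dots,0)$, where $x_2=s^n/(2K)$. The cell $C_\alpha$ is the unit ball intersected with $\{z_2\le3s^n/(4K)\}$ and with a slab $\{z_1\in I\}$.

Since $\alpha$ is a first child and its sibling lies in the parent's cell, the right endpoint of $I$ is $x_1+s^l/(4K)$. Since the parent is a last child, the left endpoint is at least $x_1-s^{l-1}$.

Put $\phi=s^l/T_\alpha$ and $v=(u_{K-1}+u_K)/2<1/2$. Then
$$C_{\alpha K}=\{z\in C_\alpha:\ (z_1-x_1)+\phi(z_2-x_2)\ge s^{l+1}v(1+\phi^2)\}.$$
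On the right wall of the slab, this condition reads $z_2\ge z_*$, where
$$z_*=x_2-T_\alpha\Big(\frac1{4K}-sv(1+\phi^2)\Big)=x_2-c_0T_\alpha+O(s^l),\qquad c_0=\frac1{4K}-sv>\frac1{8K}.$$
Elsewhere in the slab it is more restrictive. For large $n$, we have $-1/4\le z_*<0$.

Let $R=\sqrt{1-x_1^2}$. The point $(x_1,-R,0,\dots,0)$ belongs to $C_\alpha$, so $W_\alpha\ge R+z_*$.

Conversely, take any point of $C_\alpha$. Move it to the right wall, and scale its other coordinates by a factor $1-O(s^l)\le 1$ to stay in the ball. If now $z_2<z_*$, raise $z_2$ to $z_*$, which decreases the norm. The result lies in $C_{\alpha K}$, and the total displacement is at most $R+z_*+O(s^l)$. Hence
$$W_\alpha=R+x_2-c_0T_\alpha+O(s^l),$$
and (2) follows. ∎

### D.2 Counting Rollouts

Put $\zeta=\varepsilon K^{-L-1}$. The *signature* of a CFP records the truth values of the following statements, over all addresses of length at most $L$:

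* $\hat C_\alpha=\varnothing$;
* $(\hat x_\alpha,\hat C_\alpha)=(\hat x_\beta,\hat C_\beta)$;
* every point of $\hat C_\alpha$ is within $i\zeta$ of a point of $\hat C_{\alpha k}$, for $i=0,\dots,\lceil2/\zeta\rceil$.

There are $e^{O(L)}$ statements. When the cells are non-empty, the signature determines the quotient graph and determines each $d_H(\hat C_\alpha,\hat C_{\alpha k})$ to within $\zeta$. Simple paths have fewer than $K^{L+1}$ edges, so it determines all distances in $\widehat Y_L$ to within $\varepsilon$.

**Lemma D.2 (Number of signatures).** *For $P\ge2$, the CFPs with at most $P$ parameters have at most $\exp\big(O(LP(P+\log L))\big)$ signatures.*

*Proof.* Delete hidden neurons with no non-zero outgoing weight. At most $P$ neurons remain, and the positions of the parameters can be chosen in $P^{O(P)}$ ways. Fix these positions, and let $w\in\mathbb R^P$ be the parameter vector.

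Each statement is a first-order formula with $O(d)$ bound variables and $O(L)$ polynomials of degree at most two. Its free variables are the $O(L)$ coordinates of the centres on at most two branches and of their siblings. By quantifier elimination, it is decided by the signs of $L^{O(L)}$ polynomials of degree $L^{O(1)}$ in these coordinates.

Computing the two branches evaluates at most $2LP$ neurons. Fix one of the at most $4^{LP}$ activation patterns. All pre-activations and all relevant coordinates then become polynomials in $w$ of degree $O(LP)$.

For every statement and every pattern, collect these pre-activations and the substituted deciding polynomials. This gives at most $e^{O(L)}4^{LP}(L^{O(L)}+2LP)$ polynomials of degree $L^{O(1)}P$. Their signs determine the actual activation patterns, neuron by neuron, and hence the signature. Sign counting completes the proof. ∎

### D.3 The Three Lower Bounds

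*Proof of part 1.* Take $l=L-1$ and $n=l-2$, so that $S\asymp\varepsilon^{-\gamma}$. At each slot, an exact predictor must output $s^l/(2T_\alpha)$ as the second coordinate of its $K$th residual. As $T$ varies, these outputs fill a cube in $\mathbb R^S$.

The slot centres are fixed. For a given architecture with $P$ parameters, the outputs at these centres are a locally Lipschitz function of $w\in\mathbb R^P$. If $P<S$, the image has measure zero. There are countably many architectures, so almost every $T$ requires $P\ge S$. ∎

*Proof of part 2.* Use the same $l$ and $n$, so that $s^l=O(\varepsilon)$. Suppose a predictor with a given signature is faithful. Then each $W_\alpha$ lies in an interval of length $O(\varepsilon)$ determined by that signature. By Lemma D.1 and independence, this has probability at most $(C\varepsilon)^S$.

If every $T$ admits a faithful predictor with at most $P$ parameters, the number of signatures is at least $(C\varepsilon)^{-S}$. Lemma D.2 gives
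$$LP(P+\log L)\gtrsim S\log(1/\varepsilon)\asymp LK^L.$$
Hence $P\gtrsim K^{L/2}\asymp\varepsilon^{-\gamma/2}$. ∎

**Remark D.3 (Look-up tables).** Suppose that the predicted centres of level at most $L-1$ must equal points prescribed independently of $T$, such as the true centres or their roundings. Then only the last evaluation on each branch depends on $w$. In Lemma D.2, the factor $4^{LP}$ becomes $4^P$, and the count becomes $\exp(O(P(P+L\log L)))$. The argument above then gives $P\gtrsim\sqrt{LK^L}$. Theorem 4.1 therefore cannot be obtained by memorizing the generator at such centres.

*Proof of part 3.* A Gromov–Hausdorff correspondence need not respect addresses. We therefore test the set of distances seen from each hub.

Let $M$ be the least power of $K$ with $2^M\ge K^{L+1}$, so that $M\asymp L$. Put $l=L-j$ and $n=l-2-\log_KM$, where $j\geq1$ will be chosen of order $\log L$. For small $\varepsilon$, the number $\xi=2(a+2)\varepsilon$ is less than $s^{n-1}/4$. The subtree of a hub has at most $K^{L-n+1}=MK^{j+3}$ vertices in $Y_L$.

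Fix a signature with non-empty cells, and let $Z$ be the space $\widehat Y_L$ of one predictor with that signature. For $z\in Z$, put
$$\mathcal D_z=\{d_Z(z,z'):z'\in Z\}\cap[0,s^{n-1}/2].$$
Call $z$ *sparse* if $\mathcal D_z$ can be covered by $MK^{j+3}$ intervals of length $2\xi$. This property does not depend on $T$.

For a hub $\omega$, let $\mathcal E_\omega$ be the event that, for some sparse $z$, all $M$ distances $d_{\rm cell}(\omega,\alpha K)$ lie within $\xi$ of $\mathcal D_z$. Here $\alpha$ ranges over the slots below $\omega$.

Suppose some predictor with this signature satisfies $d_{GH}(\widehat Y_L,X_{\rm cell})\le a\varepsilon$. Then there is a correspondence between $Z$ and $Y_L$ of distortion at most $\xi$. Let $z$ correspond to $\omega$. By Lemma D.1(1), every point within $s^{n-1}/2$ of $z$ corresponds only to vertices in the subtree of $\omega$. So $z$ is sparse. Also, each $d_{\rm cell}(\omega,\alpha K)$ is at most $s^{n-1}/4$, so it is within $\xi$ of $\mathcal D_z$. Thus $\mathcal E_\omega$ occurs for every hub.

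We now bound the probability of this. The distance $d_{\rm cell}(\omega,\alpha K)$ equals a constant plus $s^lW_\alpha$. Fix a sparse $z$. Since $\xi/s^l=O(s^j)$ and $l\ge j$, Lemma D.1(2) shows that this distance is within $\xi$ of $\mathcal D_z$ with probability at most
$$MK^{j+3}\cdot O(\xi/s^l+s^l)\le C_1M(Ks)^j,$$
where $C_1$ does not depend on $j$. Choose the least $j\geq1$ for which the right side is at most $1/4$. Since $Ks<1$, we have $j=O(\log L)$ and $K^j\asymp L^{\gamma/(1-\gamma)}$.

Independence of the slots and a union bound over $z$ give
$$\Pr[\mathcal E_\omega]\le K^{L+1}4^{-M}\le2^{-M}.$$
Different hubs involve disjoint sets of variables, so all the events $\mathcal E_\omega$ occur together with probability at most $2^{-S}$.

If every $T$ admits a suitable predictor with at most $P$ parameters, there must therefore be at least $2^S$ signatures. By Lemma D.2,
$$LP(P+\log L)\gtrsim S\asymp\varepsilon^{-\gamma}L^{-\gamma/(1-\gamma)}.$$
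Hence $P\gtrsim\varepsilon^{-\gamma/2}L^{-1/(2-2\gamma)}$, which completes the proof of Theorem 4.4. ∎
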